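# Learning Succinct Models: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Senuma and Aizawa (2016) state that when $n=o(\sqrt m)$ out of $m$ features are relevant, a nearly optimal logistic model of $\lceil\log_2\binom mn\rceil+o(m)$ bits can be learned from a sample whose size depends logarithmically on $m$. We prove this in three short steps, using Hoeffding's inequality and a universal hash function. Our learner has no hyperparameters, allows dense inputs, and outputs $O(\sqrt m\log m)$ bits with no feature dictionary. It replaces the original compression pipeline by a search over a finite set. Some change of method is necessary: we give an example on which the pipeline fails to meet the theorem's guarantee.

## 1 Introduction

A classifier that runs on a small device must fit in little memory. A linear model with $m$ features ordinarily stores $m$ weights, together with a dictionary that translates feature names into indices. If only $n$ features matter, about $\log_2\binom mn$ bits identify them. One would like to learn a model that is not much larger.

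Theorem 4.2 of Senuma and Aizawa (2016) says that $o(m)$ further bits suffice. Their argument trains a real vector by L1-regularization and follows it through feature hashing, Elias–Fano coding, and randomized rounding. Each stage calls on a separate result from the literature.

We reverse the order. We first fix a set of vectors with short descriptions, and then train within that set. One of its members is close to the optimum, and it has few enough members for a union bound. The trained vector is never approximated afterwards, so there are no errors to follow from stage to stage.

This paper contributes

1. a short proof of the theorem, under weaker hypotheses and with a smaller size bound, and
2. examples showing that the hashing and L1 stages of the original argument do not have the properties it requires.

The theorem bounds size, loss, and sample complexity, and makes no claim about running time. Our learner is an exhaustive search and does not run in polynomial time. We give an efficient variant for a narrower range of parameters.

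Sections 2 and 3 cover earlier work and notation. The complete proof is in Section 4.2. It does not depend on the variants in Section 4.3 or the examples in Section 5.

## 2 Related Work

The argument of Senuma and Aizawa (2016) is the only one we know for their theorem. Its statistical part is Theorem 3.1 of Ng (2004), which rests on covering-number bounds and an analysis of hold-out validation. It also uses unbiased hashing (Weinberger et al., 2009), a Stirling estimate, the Elias–Fano space bound, and the randomized-rounding theorem of Golovin et al. (2013). We use none of these results.

That short descriptions generalize is the Occam's razor principle of Blumer et al. (1987); see also Barron and Cover (1991). Applying Hoeffding's inequality to a grid of parameters is the textbook "discretization trick" (Shalev-Shwartz and Ben-David, 2014, Chapter 4). Our proof is an application of this classical method.

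For sparse models, Abramovich and Grinshtein (2017) study logistic regression with a penalty on model size. Closest to our statistical step is Theorem 2 of Yuan and Li (2020), a uniform convergence bound over bounded sparse real vectors. One could start from such a bound and quantize afterwards. Training on the grid removes the need for uniform convergence over a continuum.

Our rounding inequality appears as Lemma 4.2 of Golovin et al. (2013), and we prove it in one line. Storing hash values in place of keys goes back to Carter et al. (1978). The efficient variant uses Maurey's sampling argument (Pisier, 1981), which Shalev-Shwartz et al. (2010) developed for sparse prediction alongside greedy methods.

## 3 Notation

Logarithms are natural unless a base is shown. We assume $m\ge2$, write $\mathbf e_0,\dots,\mathbf e_{m-1}$ for the standard basis of $\mathbb R^m$, and put $B_{m,n}=\lceil\log_2\binom mn\rceil$.

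A random function $h$ with $M$ possible values is *universal* if any two distinct keys collide with probability at most $1/M$. A uniformly random function is an example.

We use Hoeffding's (1963) inequality in the following form. If $\bar Z$ is the average of $T$ i.i.d. variables in $[-a,a]$, then for $u>0$,

$$\Pr\left[\bar Z\le \mathbb E\bar Z-u\right]\le \exp\left(-\frac{Tu^2}{2a^2}\right).\tag{1}$$

## 4 Learning Succinct Models

The learner receives $T$ i.i.d. examples from a distribution $\mathcal D$ on $[-1,1]^m\times\{0,1\}$. The bound on the inputs belongs to Ng's setting, which Senuma and Aizawa adopt, and their proof invokes it explicitly.

A vector $\boldsymbol\theta$ gives an example $(\mathbf x,y)$ the *score* $\boldsymbol\theta\cdot\mathbf x$ and incurs the logistic loss

$$\ell\big((1-2y)\,\boldsymbol\theta\cdot\mathbf x\big),\qquad \ell(z)=\log(1+e^z).$$

Let $\varepsilon(\boldsymbol\theta)$ be its expected loss under $\mathcal D$, and $\hat\varepsilon(\boldsymbol\theta)$ its average loss on the sample.

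The features have distinct names $\mathfrak f_0,\dots,\mathfrak f_{m-1}\in\mathbb N$. The stored model must find a weight from its name without a dictionary. As in the original paper, the hash function is not counted in the size; Section 4.3 accounts for it as well.

### 4.1 Direct method

**Definition 4.1.** Put $r=(T/\log m)^{1/6}$. Let $\Theta\subset\mathbb R^m$ consist of the vectors with at most $\min(r,\sqrt m)$ non-zero components, each a multiple of $1/m$ of absolute value at most $\min(r,m)$.

1. Choose $\hat{\boldsymbol\theta}\in\Theta$ minimizing $\hat\varepsilon$.
2. Independently draw a universal $h$ with values in $\{0,\dots,m^2-1\}$. Store the pair $(h(\mathfrak f_i),\,m\hat\theta_i)$ for each $i$ with $\hat\theta_i\ne0$.

To read the weight of a feature $\mathfrak f$, find the first pair with key $h(\mathfrak f)$ and divide its second entry by $m$. If there is no such pair, the weight is zero.

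### 4.2 Error analysis

**Theorem 4.2.** *Let $\boldsymbol\theta^*\in\mathbb R^m$ have at most $n\le\sqrt m$ non-zero components, each of absolute value at most $K$, where $1\le K\le m$. Let $0<\delta<1$ and $\epsilon_{add}>0$, and suppose that*

$$T\ge(\log m)\left(n+K+\frac{12}{\epsilon_{add}^2}+\log_2\frac1\delta\right)^6.\tag{2}$$

*Then the model of Definition 4.1 occupies $O(\sqrt m\log m)$ bits. With probability at least $(1-\delta)(1-m^{-1/2})$, it returns all the weights of $\hat{\boldsymbol\theta}$ exactly, and*

$$\varepsilon(\hat{\boldsymbol\theta})\le e^{n/m}\,\varepsilon(\boldsymbol\theta^*)+\epsilon_{add}.\tag{3}$$

This contains the theorem of Senuma and Aizawa. Their hypotheses $n=o(\sqrt m)$ and $K=o(m)$ imply ours for large $m$, and their condition $\|\mathbf x\|_0\le k=o(\sqrt m)$ is not needed. The size is $o(m)$, hence at most $B_{m,n}+o(m)$. Their probability and loss bounds follow with $f_1(m)=-m^{-1/2}$ and $\epsilon_{mul}=e^{n/m}=1+o(1)$. Condition (2) has the required form, $\log m$ times a polynomial. Their allowance of $C$ hyperparameter trials goes unused, because the learner is told none of $n,k,K,C,\delta,\epsilon_{add}$.

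*Proof.* By (2), $r$ is at least each of $n$, $K$, $12/\epsilon_{add}^2$, and $\log_2(1/\delta)$.

*Rounding.* Round each component of $\boldsymbol\theta^*$ toward zero to a multiple of $1/m$. The result $\boldsymbol\theta^\circ$ lies in $\Theta$, and every score changes by at most $n/m$. The inequality $u/(1+u)\le\log(1+u)$ at $u=e^z$ gives $0<\ell'\le\ell$, so $\log\ell$ is 1-Lipschitz. Each loss therefore grows by a factor of at most $e^{n/m}$, and

$$\varepsilon(\boldsymbol\theta^\circ)\le e^{n/m}\varepsilon(\boldsymbol\theta^*).\tag{4}$$

*Counting.* Every member of $\Theta$ is a sum of $\lfloor r\rfloor$ vectors $(j/m)\mathbf e_i$ with integers $|j|\le m^2$. Hence

$$|\Theta|\le\big(m(2m^2+1)\big)^r\le m^{5r}.$$

All their scores lie in $[-r^2,r^2]$, so the losses of two members on any example differ by at most $\ell(r^2)-\ell(-r^2)=r^2$. Call $\boldsymbol\theta\in\Theta$ *bad* if $\varepsilon(\boldsymbol\theta)>\varepsilon(\boldsymbol\theta^\circ)+\epsilon_{add}$. For a fixed bad $\boldsymbol\theta$, applying (1) to the loss differences gives

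$$\Pr\big[\hat\varepsilon(\boldsymbol\theta)\le\hat\varepsilon(\boldsymbol\theta^\circ)\big]\le\exp\left(-\frac{T\epsilon_{add}^2}{2r^4}\right)=m^{-r^2\epsilon_{add}^2/2}\le m^{-6r}.$$

Thus $\hat{\boldsymbol\theta}$ is bad with probability at most $m^{5r}m^{-6r}\le2^{-r}\le\delta$. When it is not bad, (4) gives (3).

*Storing.* There are at most $\sqrt m$ pairs, each made of two integers of absolute value at most $m^2$. They take $O(\sqrt m\log m)$ bits. All weights are read correctly unless a stored feature collides with another of the $m$ features. Conditionally on any sample, this has probability at most $\sqrt m\cdot m/m^2=m^{-1/2}$. Both conclusions therefore hold with probability at least $(1-\delta)(1-m^{-1/2})$. ∎

### 4.3 Practical settings

Sorting the pairs allows lookup by binary search. If names have at most $L$ bits, the universal family $((a\mathfrak f+b)\bmod p)\bmod m^2$ of Carter and Wegman (1979) describes $h$ in $O(L+\log m)$ bits. The model then has size $o(m)$ including its hash function, provided $L=o(m)$. If features are addressed by index, no hashing is needed.

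The exponent in (2) was chosen for convenience. When $n$ and $K$ are known, use them as the two caps in the definition of $\Theta$. Then $|\Theta|\le(3Km^2)^n$ and scores are at most $nK$ in absolute value, so the same proof needs only

$$T\ge 2n^2K^2\epsilon_{add}^{-2}\big(n\log(3Km^2)+\log(1/\delta)\big).$$

The size becomes $O(n\log m)$. With features addressed by index, $B_{m,n}+n\lceil\log_2(2Km+1)\rceil$ bits suffice.

The exhaustive search can be avoided when the weights are moderate.

**Proposition 4.3.** *Let features be addressed by index. Given $B>0$ with $\|\boldsymbol\theta^*\|_1\le B$, put $t=\lceil B^2/\epsilon_{add}\rceil$ and suppose that*

$$T\ge8B^2\epsilon_{add}^{-2}\big(t\log(2m+1)+\log(1/\delta)\big).$$

*One L1-constrained logistic regression and $t(2m+1)$ evaluations of $\hat\varepsilon$ yield a model of $B_{2m+t,\,t}$ bits. With probability at least $1-\delta$, its expected loss is at most $\varepsilon(\boldsymbol\theta^*)+\epsilon_{add}$.*

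*Proof.* Let $\mathbf w$ minimize $\hat\varepsilon$ subject to $\|\mathbf w\|_1\le B$, to within $\epsilon_{add}/4$. It is the mean of a random vector $\mathbf v$ with values in $V=\{\mathbf 0,\pm B\mathbf e_0,\dots,\pm B\mathbf e_{m-1}\}$. Since $\ell''\le1/4$ and $\operatorname{Var}(\mathbf v\cdot\mathbf x)\le B^2$, Taylor's theorem gives, for every $\boldsymbol\theta$,

$$\mathbb E_{\mathbf v}\,\hat\varepsilon\big(\boldsymbol\theta+(\mathbf v-\mathbf w)/t\big)\le\hat\varepsilon(\boldsymbol\theta)+B^2/(8t^2).$$

Start at $\mathbf w$ and take $t$ such steps, each with the best $\mathbf v\in V$. The result is an average of $t$ members of $V$, with empirical loss at most $\hat\varepsilon(\boldsymbol\theta^*)+\epsilon_{add}/2$.

There are at most $\binom{2m+t}{t}\le(2m+1)^t$ such averages, which gives the size. By (1), an average whose expected loss exceeds $\varepsilon(\boldsymbol\theta^*)+\epsilon_{add}$ meets this empirical bound with probability at most $\exp(-T\epsilon_{add}^2/(8B^2))$. A union bound finishes the proof. ∎

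For fixed $\epsilon_{add}$ and $B=nK=o(\sqrt m)$ we have $t=o(m)$. The size is then at most $1+t\log_2(e(2m+t)/t)=o(m)$. In particular, this covers every $n=o(\sqrt m)$ when $K$ is bounded.

## 5 Negative Results

The following examples explain why we do not keep the original pipeline. Both satisfy all the hypotheses of Senuma and Aizawa, with $K=m^{5/6}$ and $m$ large. Put $q=e/(1+e)$. The entropy of a coin with bias $q$ is $0.582\ldots$, whereas $\log2=0.693\ldots$.

### 5.1 Feature hashing

The pipeline hashes into $m'\le m$ buckets, and its proof takes $m'=c\sqrt m$. Such hashing preserves the expected score, but it need not preserve the expected loss.

Take $n=1$ and $k=\lfloor m^{1/3}\rfloor$. With probability $1/2$, let $\mathbf x=\mathbf e_0/K$ and $\Pr[y=1]=q$. Otherwise, let $\mathbf x$ have independent uniform signs on a uniformly random $k$-subset of $\{1,\dots,m-1\}$ and zeros elsewhere, and let $y$ be an independent fair coin. The vector $\boldsymbol\theta^*=K\mathbf e_0$ gives the true conditional probabilities. It is therefore optimal, with $\varepsilon(\boldsymbol\theta^*)<0.64$.

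Under a uniformly random hash function, some $j\ne0$ collides with feature $0$ with probability at least $1-(1-1/m)^{m-1}\ge1/2$. The effective weights of every linear model in the hashed space then satisfy $|\theta_j|=|\theta_0|$.

On examples of the second kind, a score $z$ has mean loss

$$\tfrac12\big(\ell(z)+\ell(-z)\big)\ge\max(\log2,\,|z|/2).$$

On these examples, feature $j$ is present with probability at least $k/m$ and has a uniform sign, so $\mathbb E|z|\ge|\theta_0|k/m$. Hence $\varepsilon(\boldsymbol\theta)\le1$ forces $|\theta_0|/K\le4m/(kK)=o(1)$. Examples of the first kind then have loss at least $\log2-o(1)$ as well.

So with probability at least $1/2$, every linear model in the hashed space has expected loss above $0.69$. The pipeline fails for $\delta=1/4$ and $\epsilon_{add}=0.01$, however large the sample.

### 5.2 L1-regularization

The pipeline's size estimate treats the trained vector as having $n$ non-zero components. This can fail by a wide margin.

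Take $n=\lfloor m^{1/3}\rfloor$ and $k=2$. Divide the $m-n$ irrelevant features into $n$ blocks of size less than $K$, one for each relevant feature. Choose an irrelevant feature $j$ uniformly, let $i$ be the relevant feature of its block, and put $\mathbf x=\mathbf e_j+\mathbf e_i/K$ and $\Pr[y=1\mid\mathbf x]=q$. Giving weight $K$ to each relevant feature is optimal, with loss below $0.59$.

Suppose a relevant weight $\theta_i$ is non-zero. Deleting it and adding $\theta_i/K$ to each weight in its block preserves every score and strictly lowers the L1 norm. Thus every L1-penalized solution, and every least-norm solution of the L1-constrained problem, vanishes on all the relevant features.

If such a vector has $s$ non-zero components, its score is zero with probability at least $1-s/(m-n)$. Its loss is then at least $(1-s/(m-n))\log2$. Loss at most $0.6$ therefore requires $s=\Omega(m)$.

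## 6 Conclusions

The theorem of Senuma and Aizawa follows from rounding the optimum, counting the candidate models, and hashing the names of the chosen features. The proof is short because one finite set serves both as the hypothesis class and as the set of storable vectors. We leave open whether the same guarantee can be met in polynomial time over the whole range $K=o(m)$.
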